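\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hs}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Order-optimal pilot allocation and downlink sum capacity over stationary Rayleigh fading channels at fixed SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a time division duplex downlink with $L$ antennas, $N$ single-antenna users and $M$ noisy uplink pilots per slot. The channel coefficients are independent Rayleigh fading processes with a common, arbitrary Doppler spectrum. Pilot allocation is usually posed as a restless bandit problem with a prescribed reward. We ask instead for the Shannon sum capacity, optimized over all codes and over all adaptive, possibly non-orthogonal, pilots of a given total energy. For $M\le\min\{L,N\}$ and $N\le e^L$ we determine this capacity up to a factor that depends only on the downlink and pilot signal-to-noise ratios. In particular, the factor does not depend on the spectrum. Allocating orthogonal pilots at random and using conjugate beamforming is optimal within this factor. When $L\le N\le e^L$ and $L/M\to\infty$, the capacity under Gauss--Markov fading with correlation coefficient $a$ is $(1+o(1))M\log^2(L/M)/(4\log(1/a))$, and random allocation is asymptotically optimal. In the same regime the capacity is $\Theta(M^{2/3}L^{1/3})$ for a flat band-limited spectrum and $\Theta(\sqrt{ML\log(L/M)})$ for Clarke--Jakes fading. The main step is a broadcast converse whose error does not grow in proportion to the number of users.
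\end{abstract}

\section{Introduction}

A base station (BS) with many antennas can serve many users at once, provided that it knows their channels~\cite{Marzetta}. In time division duplex (TDD) systems this channel state information (CSI) comes from uplink pilots, and only a limited number $M$ of pilots fit in a slot. If the fading is independent from slot to slot, $M$ pilots support $M$ beams, and with $L$ antennas these carry about $M\log(L/M)$ nats per symbol.

Real channels have memory, so a user that sent a pilot some slots ago can still be served. Larra\~naga, Assaad, Destounis and Paschos~\cite{LADP} asked how $M$ pilots should be shared among $N>M$ users to take advantage of this. They model each channel as a $K$-state Markov chain, give each user a reward that decreases as its CSI ages, and derive Whittle's index for an approximation of the resulting restless bandit problem. Their experiments compare the index policy with, among others, a policy that allocates the pilots at random. Related bandit problems are treated in \cite{GMS}, \cite{Liu} and \cite{ZHW}, and Hajri et al.~\cite{Hajri} plan the pilots of a massive MIMO system according to the Doppler spreads of the users.

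A bandit formulation fixes the physical layer in advance. Each pilot goes to a single user, and the reward of a user depends on its own CSI only. The formulation therefore cannot answer the question that motivates it: \emph{how much throughput can $M$ pilots per slot support, and how much of it depends on allocating them cleverly?} We answer this question, up to a constant factor, for Rayleigh fading with an arbitrary Doppler spectrum. We work with the Gaussian process itself and not with a $K$-state quantization of it, and our pilots are noisy. We do not address the indexability question left open in~\cite{LADP}.

Earlier work on channel aging in massive MIMO, such as \cite{Truong} and \cite{Kong}, evaluates particular linear schemes. Caire et al.~\cite{Caire} show that Gauss--Markov and Jakes fading lead to different achievable rates at high signal-to-noise ratio (SNR). Bj\"ornson et al.~\cite{BHS} and Nam et al.~\cite{Nam} study the growth of the capacity with $L$ under block fading, where the gain comes from spatial correlation. Converses for broadcast channels with imperfect or delayed CSI, such as \cite{MAT} and \cite{DJ}, concern degrees of freedom at high SNR with a fixed number of users.

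To the best of our knowledge, the order of the sum capacity was not known when the number of users is large and the pilots are part of the design. The difficulty lies in the converse. If receivers that know their channels are allowed to cooperate, they obtain a rate of order at least $\min\{L,N\}$ with no pilots at all. For the standard fading models this is far above the true capacity.

Our contributions are as follows. The SNRs are fixed throughout, and the users have the same fading statistics.
\begin{itemize}
\item We introduce a functional $D(\varepsilon)$ of the Doppler spectrum, the \emph{memory at resolution $\varepsilon$}. For $M\le\min\{L,N\}$ and $N\le e^L$ we prove that the sum capacity equals
$$\inf_{\varepsilon>0}\big\{N\log(1+L\varepsilon/N)+M\,D(\varepsilon)\big\}$$
up to a factor that depends only on the SNRs.
\item Under the same conditions, a randomized orthogonal allocation with linear precoding attains this value. Adaptive allocation, pilot reuse and nonlinear coding together gain at most a constant factor.
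\item Let $L\le N\le e^L$ and $L/M\to\infty$. For a class of spectra that contains every Gauss--Markov model of finite order, we find the exact leading term of the capacity and prove that the randomized allocation is asymptotically optimal.
\item In this regime we evaluate the capacity for the standard fading models. It is polylogarithmic in $L/M$ under Gauss--Markov fading, and polynomial under the Clarke--Jakes fading that the Gauss--Markov model is often used to approximate.
\end{itemize}

The converse builds on Sato's observation~\cite{Sato} that the receivers of a broadcast channel may be coupled arbitrarily. It also uses the statistical equivalence of users about which the transmitter knows nothing, as in Jafar and Goldsmith~\cite{JG}. The new step is to couple all users to one common channel when their CSI is partial, unequal and adaptively acquired. The rate of conjugate beamforming that we use is standard \cite{Fundamentals}, \cite{Medard}, \cite{LS}. We relate it to $D$ through Russo's formula from percolation theory~\cite{Russo}.

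Section~\ref{sec:model} describes the model. Section~\ref{sec:capacity} contains the capacity formula, the randomized allocation and the converse. Section~\ref{sec:asymptotic} establishes asymptotic optimality, and Section~\ref{sec:examples} treats the standard fading models. The longer proofs are given in the Appendix.

\section{Model Description}\label{sec:model}

A BS with $L$ antennas serves $N$ single-antenna users in slots $t=1,\ldots,T$. The channel in slot $t$ is an $N\times L$ matrix $H(t)$, whose row $h_n(t)$ belongs to user $n$.

\begin{assumption}[A1]
The $NL$ entries of $H(\cdot)$ are independent copies of a stationary, zero-mean, circularly symmetric Gaussian process $(\eta_t)_{t\in\mathbb{Z}}$ with
$$r(\tau):=\E[\eta_0\bar\eta_{-\tau}]=\int_{-\pi}^{\pi}e^{i\omega\tau}S(\omega)\frac{d\omega}{2\pi},\qquad r(0)=1.$$
The Doppler spectrum $S$ is any non-negative integrable function with this normalization.
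\end{assumption}

At the start of slot $t$ the BS chooses a pilot matrix $\Phi_t\in\mathbb{C}^{M\times N}$, whose $n$th column is the training sequence sent by user $n$. The BS then observes
$$Y_t=\Phi_tH(t)+\sigma Z_t,$$
where the entries of the $M\times L$ matrices $Z_t$ are i.i.d.\ $\CN(0,1)$. All terminals share a random variable $U$, which is independent of the channels, the noises and the messages. We denote by $\Y_t$ the $\sigma$-field generated by $(U,Y_1,\ldots,Y_t)$.

\begin{assumption}[A2]
We have $\sigma>0$. The matrix $\Phi_t$ is $\Y_{t-1}$-measurable and satisfies $\|\Phi_t\|_F^2\le M$.
\end{assumption}

An \emph{orthogonal allocation}, as in~\cite{LADP}, is the case in which the rows of $\Phi_t$ are distinct standard basis vectors. Assumption A2 allows every adaptive orthogonal allocation, and every way of sharing the pilots that uses no more training energy. The pilots do not depend on the messages, and they are the only signal that the BS receives.

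\subsection{Throughput maximization problem}

The BS has an independent, uniformly distributed message for each user. After training it sends a vector $x(t)\in\mathbb{C}^L$, which is a function of the messages and of $(U,Y_1,\ldots,Y_t)$, subject to $\sum_{t=1}^T\E\|x(t)\|^2\le TP$. User $n$ receives
$$y_n(t)=h_n(t)x(t)+z_n(t),$$
with i.i.d.\ $\CN(0,1)$ noise. A rate vector is achievable if the error probability of every user can be made to vanish as $T\to\infty$. The \emph{sum capacity} $C$ is the supremum of the achievable sum rates over all pilot policies and all codes. Rates are in nats per downlink symbol.

In the definition of $C$, user $n$ is given $\Y_T$ and its own channel $h_n(1),\ldots,h_n(T)$. In our lower bounds it is given only $U$. The results therefore hold under any intermediate assumption on the CSI of the receivers. From now on A1 and A2 are in force. Unless stated otherwise, $c$ denotes a positive constant that depends only on $P$ and $\sigma$ and may change from line to line.

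\section{Channel memory and the sum capacity}\label{sec:capacity}

Let $\Hs$ be the closed linear span of $\{\eta_t:t\in\mathbb{Z}\}$, with norm $\|v\|^2=\E|v|^2$. For $v\in\Hs$ and $\varepsilon>0$ we write
$$\rho_v(\tau):=\E[v\bar\eta_{-\tau}],\qquad \beta_v:=\sum_{\tau\ge0}|\rho_v(\tau)|^2,\qquad D_v(\varepsilon):=\sum_{\tau\ge0}\log\Big(1+\frac{|\rho_v(\tau)|^2}{\varepsilon}\Big).$$
In particular $\rho_{\eta_0}=r$.

\begin{definition}
The memory of the channel at resolution $\varepsilon$ is
$$D(\varepsilon):=\inf\{D_v(\varepsilon):v\in\Hs,\ \|\eta_0-v\|^2\le\varepsilon\}.$$
\end{definition}

That is, we may remove from the channel a component of power $\varepsilon$, and we then count, on a logarithmic scale, the lags at which the remainder is correlated with the past. The function $D$ is non-increasing and vanishes for $\varepsilon\ge1$. We define
\begin{equation}\label{eq:F}
F:=\inf_{\varepsilon>0}\Big\{N\log\Big(1+\frac{L\varepsilon}{N}\Big)+M\,D(\varepsilon)\Big\}.
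\end{equation}
The first term is the order of the throughput obtained from knowing a fraction $\varepsilon$ of the channel power of every user. The second term is the value of the pilots beyond that level.

\begin{theorem}[Sum capacity]\label{th:main}
For all $P>0$ and $\sigma>0$ there is a constant $c$, depending only on $P$ and $\sigma$, such that the following holds. For every Doppler spectrum and all integers with $1\le M\le\min\{L,N\}$ and $N\le e^L$,
$$F/c\le R^{RA}\le C\le c\,F.$$
Here $R^{RA}$ is the sum rate of the randomized allocation of Section~\ref{sec:RA}.
\end{theorem}

We have not tried to optimize $c$. The two bounds are proven in the next two subsections.

\subsection{The randomized allocation}\label{sec:RA}

\begin{definition}
Let $J$ be an integer with $1\le J\le N/M$. The policy $RA(J)$ selects $MJ$ users and divides them into $M$ groups of size $J$. In each slot, the $m$th pilot goes to a member of group $m$ chosen uniformly at random, independently of everything else.
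\end{definition}

These choices are part of $U$. Fix a finite window $\{0,\ldots,\bar\tau\}$. The \emph{pattern} $\Lambda$ of a user in slot $t$ is the set of lags $\tau$ in the window for which it had a pilot in slot $t-\tau$. Each lag belongs to $\Lambda$ independently with probability $1/J$. Let $\gamma(\Lambda)$ be the variance of the minimum mean square error (MMSE) estimate of $\eta_0$ from $(\eta_{-\tau}+\sigma\zeta_\tau)_{\tau\in\Lambda}$, where the $\zeta_\tau$ are i.i.d.\ $\CN(0,1)$.

The next lemma is the usual rate of conjugate beamforming~\cite{Fundamentals}. Since our fading has memory, we include a proof in Appendix~\ref{app:rate}.

\begin{lemma}\label{lem:rate}
Under $RA(J)$, let a fixed rule decide from its pattern whether a user is served. Suppose that at most $k$ users are served in any slot. Then the sum rate
\begin{equation}\label{eq:rate}
MJ\;\E\Big[\mathbf{1}_{\{\Lambda\text{ is served}\}}\log\Big(1+\frac{P}{1+P}\,\frac{L\gamma(\Lambda)}{k}\Big)\Big]
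\end{equation}
is achievable with linear precoding and receivers that know only $U$.
\end{lemma}

We define $R^{RA}$ as the supremum of \eqref{eq:rate} over $J$, $\bar\tau$, $k$ and the rule. For $\delta>0$ let
$$G_J(\delta):=\sup_{\bar\tau}\E\log(1+\gamma(\Lambda)/\delta).$$
The following lemma says that if random samples reveal little about the channel, then the channel has little memory. It is proven in Appendix~\ref{app:russo}.

\begin{lemma}\label{lem:russo}
For all $J\ge1$ and $\delta>0$ there exists $\varepsilon\ge\delta$ such that
$$J\log\frac{\varepsilon}{\delta}+\frac{D(\varepsilon)}{1+\sigma^2}\le 2J\,G_J(\delta)+1.$$
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}]
Let $J_0=\lfloor N/M\rfloor$ and $R=\max_{J\le J_0}MJ\,G_J(MJ/L)$. We serve all $k=MJ$ users in Lemma~\ref{lem:rate}. Since $\log(1+\theta x)\ge\theta\log(1+x)$ for $\theta\in[0,1]$, we obtain $R^{RA}\ge PR/(1+P)$. For $J=1$ we have $\gamma(\Lambda)\ge1/(1+\sigma^2)$, and $L\ge M$, so $M\le cR$. It thus suffices to prove $F\le c(R+M)$.

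For any $J\le J_0$, Lemma~\ref{lem:russo} with $k=MJ$ and $\delta=k/L$ provides $\varepsilon\ge k/L$ such that
\begin{equation}\label{eq:fromrusso}
k\log\frac{L\varepsilon}{k}+\frac{M D(\varepsilon)}{1+\sigma^2}\le 2R+M.
\end{equation}
Both terms on the left are non-negative, so $MD(\varepsilon)\le c(R+M)$. We choose $J$ so as to control the first term in \eqref{eq:F}.

If $MJ_0\ge R$, take the smallest $J$ with $MJ\ge R$. Then $k\le R+M$ and $2R+M\le3k$. By \eqref{eq:fromrusso}, $N\log(1+L\varepsilon/N)\le L\varepsilon\le e^3k\le e^3(R+M)$.

If $MJ_0<R$, take $J=J_0$. Then $N/2\le k\le N$ and $k<R$. By \eqref{eq:fromrusso},
$$N\log\Big(1+\frac{L\varepsilon}{N}\Big)\le2k\log\frac{2L\varepsilon}{k}\le2R\log2+2(2R+M).$$
\end{proof}

\subsection{An upper bound for all pilot policies and all codes}

\begin{proposition}\label{prop:converse}
Let $0<\varepsilon\le1$, and let $v\in\Hs$ satisfy $\|\eta_0-v\|^2\le\varepsilon$. For all $L$, $M$ and $N$,
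\begin{equation}\label{eq:convA}
C\le M D_v(\varepsilon)+cM(\beta_v+1)+c\,\varepsilon(L+\log N).
\end{equation}
If $L\varepsilon\ge N$, then also
\begin{equation}\label{eq:convB}
C\le M D_v(\varepsilon)+cM(\beta_v+1)+cN\log(1+L\varepsilon/N).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:converse}, and we outline it here. Only the marginal law of each user's channel matters. We may therefore make the parts of the $N$ channels that the pilots never reveal almost identical. After this coupling the channel matrix splits into four terms:
\begin{itemize}
\item the current estimate of the component $v$, which carries about $MD_v(\varepsilon)$ nats;
\item a correction whose power, summed over all users, is of order $M(\beta_v+1)$;
\item a term whose entries have power of order $\varepsilon$, which every user can simulate from one noisy observation of $x(t)$;
\item a single row common to all users.
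\end{itemize}
The second and third terms include everything that later pilots reveal about the present channel. Schemes that exploit delayed CSI, such as that of~\cite{MAT}, are therefore covered.

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:main}]
We first show that $F\ge M\log(5/4)$. For $\varepsilon\ge1/4$ this bound holds for the first term of \eqref{eq:F}, which increases with $L$ and $N$. For $\varepsilon<1/4$, every admissible $v$ has $|\rho_v(0)|\ge1/2$, so $D(\varepsilon)\ge\log(1+1/(4\varepsilon))\ge\log2$.

The infimum in \eqref{eq:F} can be restricted to $\varepsilon\le1$. Fix such an $\varepsilon$ and an admissible $v$. Then $|\rho_v(\tau)|\le\|v\|\le2$, and concavity of the logarithm gives
\begin{equation}\label{eq:beta}
\beta_v\le\frac{4D_v(\varepsilon)}{\log(1+4/\varepsilon)}\le3D_v(\varepsilon).
\end{equation}
If $L\varepsilon\ge N$ we use \eqref{eq:convB}. Otherwise we use \eqref{eq:convA} together with $\varepsilon(L+\log N)\le2L\varepsilon\le3N\log(1+L\varepsilon/N)$. In both cases
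$$C\le c\big(N\log(1+L\varepsilon/N)+MD_v(\varepsilon)+M\big).$$
Taking the infimum over $v$ and $\varepsilon$ gives $C\le c(F+M)\le cF$.
\end{proof}

\begin{remark}
Suppose that the users form several classes with different spectra and at least $M$ users each, and that $M\le L$ and $N\le e^L$. Let $F_j$ be the value of \eqref{eq:F} for class $j$ alone. Then $\max_jF_j/c\le C\le c\sum_jF_j$. For the lower bound, serve one class. For the upper bound on the sum rate of class $j$, include the channels and messages of the other classes in $U$ and subtract their contribution from $Y_t$.
\end{remark}

\section{Asymptotic optimality in the many antennas setting}\label{sec:asymptotic}

We now fix $P$, $\sigma$ and the spectrum, assume $L\le N\le e^L$, and let the number $g:=L/M$ of antennas per pilot grow. For $N\ge L$ the quantity $F$ lies between $Mf(g)\log2$ and $Mf(g)$, where
$$f(g):=\inf_{\varepsilon>0}\{g\varepsilon+D(\varepsilon)\}.$$
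When $f$ varies slowly, the constant factor in Theorem~\ref{th:main} disappears.

\begin{theorem}[Asymptotic optimality]\label{th:sharp}
Assume that $f(2g)/f(g)\to1$ as $g\to\infty$. Then, as $L/M\to\infty$ and uniformly over $M\ge1$ and $L\le N\le e^L$,
$$C=(1+o(1))\,Mf(L/M)\qquad\text{and}\qquad R^{RA}=(1+o(1))\,C.$$
\end{theorem}

\begin{proof}
The function $f$ is non-decreasing, and it tends to infinity because $D(\varepsilon)\to\infty$ as $\varepsilon\to0$. The assumption gives $f(\theta g)/f(g)\to1$ for every fixed $\theta>0$, and $f(g)=o(g)$. We write $f$ for $f(g)$.

\emph{Upper bound.} The last term of \eqref{eq:convA} is at most $c_0L\varepsilon$, where $c_0$ depends only on $P$ and $\sigma$. Choose $\varepsilon\le1$ and an admissible $v$ with $c_0g\varepsilon+D_v(\varepsilon)\le f(c_0g)+1$. Then $\varepsilon\to0$, so $\beta_v=o(f)$ by \eqref{eq:beta}. Hence $C\le(1+o(1))Mf$.

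\emph{Lower bound.} Choose $\varepsilon_0$ and $v$ with $\|\eta_0-v\|^2\le\varepsilon_0$ and $g\varepsilon_0+D_v(\varepsilon_0)\le f+1$. Put $\varepsilon=(f+1)/g\ge\varepsilon_0$ and $x_\tau=|\rho_v(\tau)|^2/\varepsilon$. For every fixed $\theta>0$,
$$f+1\ge\sum_{\tau\ge0}\log(1+x_\tau)\ge\sum_{\tau\ge0}\log(1+x_\tau/4)\ge D(4\varepsilon)\ge f(\theta g)-4\theta(f+1).$$
As $\theta$ is arbitrary, both sums equal $(1+o(1))f$. Since $\log(1+x)-\log(1+x/4)\ge\log(8/5)\min\{x,1\}$, it follows that $\sum_\tau\min\{x_\tau,1\}=o(f)$. The set $I=\{\tau:x_\tau\ge4\}$ therefore satisfies
$$|I|=o(f),\qquad \sum_{\tau\in I}\log(1+x_\tau)=(1+o(1))f.$$
For $\tau\in I$ we have $|r(\tau)|\ge|\rho_v(\tau)|-\sqrt\varepsilon\ge|\rho_v(\tau)|/2$.

We use $RA(J)$ with $J=\lfloor g\rfloor$ and a window that contains $I$. A user is served if its pattern meets $I$, so we can take $k=M|I|$. For $\tau\in I$, the event $\Lambda\cap I=\{\tau\}$ has probability $J^{-1}(1-1/J)^{|I|-1}=(1-o(1))/J$. On this event $\gamma(\Lambda)\ge|r(\tau)|^2/(1+\sigma^2)$, and hence
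$$\frac{P}{1+P}\,\frac{L\gamma(\Lambda)}{k}\ge\frac{P}{4(1+P)(1+\sigma^2)}\,\frac{f+1}{|I|}\,x_\tau\ge x_\tau$$
for large $g$. Lemma~\ref{lem:rate} now gives $R^{RA}\ge(1-o(1))Mf$.
\end{proof}

\section{Standard fading models}\label{sec:examples}

We apply the two theorems to the usual models of mobile fading~\cite{Clarke}, \cite{Caire}. The memory of each model is computed in Appendix~\ref{app:examples}.

\begin{corollary}\label{cor:examples}
Fix $P$, $\sigma$ and the spectrum, let $L\le N\le e^L$, and let $L/M\to\infty$. If $|r(\tau)|$ decays at least exponentially, as it does for every Gauss--Markov model of finite order, then the assumption of Theorem~\ref{th:sharp} holds. For $0<a<1$ and $0<\omega_0<\pi$ the sum capacity is as shown in Table~\ref{tab:models}, where the constants in $\Theta(\cdot)$ depend only on $P$, $\sigma$ and $\omega_0$.
\end{corollary}

\begin{table}[!h]
\renewcommand{\arraystretch}{2}
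\caption{Sum capacity with $M$ pilots per slot, for $L\le N\le e^L$ and $L/M\to\infty$}
\label{tab:models}
\centering
\begin{tabular}{l|c|c}
\hline
Fading & $r(\tau)$ & $C$\\
\hline
Independent slots & $\mathbf{1}_{\{\tau=0\}}$ & $(1+o(1))\,M\log(L/M)$\\
Gauss--Markov & $a^{|\tau|}$ & $(1+o(1))\,\dfrac{M\log^2(L/M)}{4\log(1/a)}$\\
Flat Doppler spectrum & $\sin(\omega_0\tau)/(\omega_0\tau)$ & $\Theta\big(M^{2/3}L^{1/3}\big)$\\
Clarke--Jakes & $\mathrm{J}_0(\omega_0\tau)$ & $\Theta\big(\sqrt{ML\log(L/M)}\big)$\\
\hline
\end{tabular}
\end{table}

Here $\mathrm{J}_0$ is the Bessel function of order zero. Clarke--Jakes fading is often replaced by the Gauss--Markov process with the same one-step correlation. Caire et al.~\cite{Caire} observed that this substitution is pessimistic at high SNR. Table~\ref{tab:models} shows that at fixed SNR it changes the growth of the capacity in $L/M$ from polynomial to polylogarithmic.

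\section{Conclusions}

For i.i.d.\ stationary Rayleigh fading with $M\le\min\{L,N\}$ and $N\le e^L$, we have determined the sum capacity of the pilot-limited downlink up to a factor that depends only on the SNRs. The Doppler spectrum enters through the single function $D$. Channel memory can increase the capacity by an unbounded factor. With statistically identical users, adapting the pilots to the observations increases it by at most a constant factor.

Several questions remain. We do not know the leading constant for Clarke--Jakes fading. Our bounds are not uniform as $P\to\infty$ or $\sigma\to0$. The polynomial laws also rely on stationarity over windows that grow with $L/M$, and it would be useful to know how much of the gain survives when the spectrum itself changes over time.

\appendix

\subsection{Proof of Lemma~\ref{lem:rate}}\label{app:rate}

We discard the first $\bar\tau$ slots, and we do not serve users with $\gamma(\Lambda)=0$, since they contribute nothing to \eqref{eq:rate}. Consider one slot and condition on the patterns of all users. For a served user write $h_n=\sqrt{\gamma_n}\,w_n+e_n$, where $\sqrt{\gamma_n}\,w_n$ is the MMSE estimate of $h_n$ from its pilots in the window. The vectors $w_n\sim\CN(0,I_L)$ and $e_n\sim\CN(0,(1-\gamma_n)I_L)$ are independent of each other and across users.

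The codebooks have i.i.d.\ $\CN(0,1)$ entries and are part of $U$. With $s_m$ the current code symbol of user $m$, the BS sends
$$x=\sqrt{\frac{P}{kL}}\sum_{m\text{ served}}w_m^*s_m,$$
so that $\E\|x\|^2\le P$. The product $h_nw_n^*$ has mean $L\sqrt{\gamma_n}$ and variance $L$. For $m\ne n$, the product $h_nw_m^*$ has mean zero and variance $L$. Hence $y_n=bs_n+\tilde z$, where $b^2=PL\gamma_n/k$ and $\tilde z$ is uncorrelated with $s_n$ and has variance $\nu\le1+P$. Both $b$ and $\nu$ are determined by the patterns.

User $n$ gives each of its codewords a score, equal to the sum over the slots in which it is served of
$$\log\Big(1+\frac{b^2}{\nu}\Big)+\frac{|y_n|^2}{b^2+\nu}-\frac{|y_n-bs|^2}{\nu},$$
where $s$ is the symbol of that codeword. The exponential of this expression has mean one over an independent $s\sim\CN(0,1)$. By Markov's inequality, a wrong codeword scores more than $T\theta$ with probability at most $e^{-T\theta}$.

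Since $r(\tau)\to0$, the fading is mixing, and together with the i.i.d.\ allocations, symbols and noises it forms an ergodic process. The score of the correct codeword, divided by $T$, therefore converges almost surely to $\E[\mathbf{1}_{\{\text{served}\}}\log(1+b^2/\nu)]$. Threshold decoding achieves every smaller rate. Summing over the $MJ$ users gives \eqref{eq:rate}. \qed

\subsection{Proof of Lemma~\ref{lem:russo}}\label{app:russo}

Fix $\bar\tau$ and put $\ell(\Lambda)=\log(1+\gamma(\Lambda)/\delta)$. This function is non-decreasing in $\Lambda$, and $\ell(\emptyset)=0$. Let $\E_p$ denote the expectation when each lag in the window belongs to $\Lambda$ independently with probability $p$. Differentiating the polynomial $\E_p\ell(\Lambda)$ gives Russo's formula,
$$\frac{d}{dp}\E_p\ell(\Lambda)=\sum_{\tau\le\bar\tau}\E_p\big[\ell(\Lambda\cup\{\tau\})-\ell(\Lambda\setminus\{\tau\})\big]\ge\E_p\sum_{\tau\le\bar\tau,\ \tau\notin\Lambda}\big[\ell(\Lambda\cup\{\tau\})-\ell(\Lambda)\big].$$
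By the mean value theorem, the derivative is at most $JG_J(\delta)$ at some $p\in(0,1/J)$. At this $p$ we also have $\E_p\ell(\Lambda)\le G_J(\delta)$. Hence there is a set $\Lambda$ with
\begin{equation}\label{eq:goodset}
J\ell(\Lambda)+\sum_{\tau\le\bar\tau,\ \tau\notin\Lambda}\big[\ell(\Lambda\cup\{\tau\})-\ell(\Lambda)\big]\le2JG_J(\delta).
\end{equation}

Let $\sum_{\tau\in\Lambda}\psi_\tau(\eta_{-\tau}+\sigma\zeta_\tau)$ be the MMSE estimate of $\eta_0$ for this set, and define
$$u=\sum_{\tau\in\Lambda}\psi_\tau\eta_{-\tau},\qquad v=\eta_0-u,\qquad\varepsilon=\delta+\gamma(\Lambda).$$
Then $\ell(\Lambda)=\log(\varepsilon/\delta)$ and $\|u\|^2+\sigma^2\sum_\tau|\psi_\tau|^2=\gamma(\Lambda)\le\varepsilon$.

For $\tau\notin\Lambda$, the sample at lag $\tau$ has variance $1+\sigma^2$, and its covariance with the estimation error is $\rho_v(\tau)$. Adding this sample increases $\gamma$ by at least $|\rho_v(\tau)|^2/(1+\sigma^2)$. Therefore
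$$\ell(\Lambda\cup\{\tau\})-\ell(\Lambda)\ge\log\Big(1+\frac{|\rho_v(\tau)|^2}{(1+\sigma^2)\varepsilon}\Big)\ge\frac{1}{1+\sigma^2}\log\Big(1+\frac{|\rho_v(\tau)|^2}{\varepsilon}\Big).$$
For $\tau\in\Lambda$, the error is orthogonal to the sample, which means that $\rho_v(\tau)=\sigma^2\psi_\tau$. Hence $\sum_{\tau\in\Lambda}|\rho_v(\tau)|^2/\varepsilon\le\sigma^2$. Combining these facts with \eqref{eq:goodset}, we obtain
$$J\log\frac{\varepsilon}{\delta}+\frac{1}{1+\sigma^2}\sum_{\tau=0}^{\bar\tau}\log\Big(1+\frac{|\rho_v(\tau)|^2}{\varepsilon}\Big)\le2JG_J(\delta)+1.$$

Finally let $\bar\tau\to\infty$. Along a subsequence, $\varepsilon$ converges in $[\delta,\delta+1]$ and $u$ converges weakly in $\Hs$. The limits still satisfy $\|u\|^2\le\varepsilon$, and $\rho_v(\tau)$ converges for each $\tau$. Fatou's lemma completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:converse}}\label{app:converse}

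We need three lemmas. For $w\in\Hs$, let $H^w(t)$ be the $N\times L$ matrix obtained by applying to each entry of $H(\cdot)$ the linear filter that maps $\eta$ to $w$, shifted to time $t$. Thus $H^w$ is linear in $w$, and $H^{\eta_0}=H$. We write $\E_t$ for $\E[\,\cdot\,|\Y_t]$.

\begin{lemma}\label{lem:posterior}
Fix any pilot policy and $j\le T$. Given $\Y_j$, the $L$ columns of $H(\cdot)$ are independent Gaussian processes. Their means and their common covariance are those obtained by treating $\Phi_1,\ldots,\Phi_j$ as constants. For every $w\in\Hs$,
\begin{equation}\label{eq:mean}
\E_jH^w(t)=\frac1\sigma\sum_{s=1}^{j}\rho_w(t-s)\,\Phi_s^*\,\E_jZ_s.
\end{equation}
Let $q_n^w(t)$ be $\|w\|^2$ minus the conditional variance, given $\Y_T$, of an entry in row $n$ of $H^w(t)$. Then $w\mapsto\sqrt{q_n^w(t)}$ satisfies the triangle inequality, $0\le q_n^w(t)\le\|w\|^2$, and
\begin{equation}\label{eq:explained}
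\sum_{n=1}^Nq_n^w(t)\le\frac{M}{\sigma^2}\sum_{\tau\in\mathbb{Z}}|\rho_w(\tau)|^2.
\end{equation}
\end{lemma}

\begin{proof}
Given $U$ and $H$, the density of $(Y_1,\ldots,Y_j)$ is proportional to $\prod_s\exp(-\|Y_s-\Phi_sH(s)\|_F^2/\sigma^2)$. Once the observations are fixed, so are the matrices $\Phi_s$. The likelihood is then the same function of $H$ as for constant pilots, which proves the first claim.

For constant pilots, stack the observations and the pilot noises of one antenna into vectors $y$ and $z$. The covariance $\Gamma$ of $y$ satisfies $\Gamma\succeq\sigma^2I$. The covariance between the corresponding column of $H^w(t)$ and $y$ is the block row $B=[\rho_w(t-s)\Phi_s^*]_{s\le j}$. The conditional mean of that column is $B\Gamma^{-1}y$, and that of $z$ is $\sigma\Gamma^{-1}y$. This gives \eqref{eq:mean}. For $j=T$ we have $q_n^w(t)=(B\Gamma^{-1}B^*)_{nn}$ with $B$ linear in $w$, and $\tr(B\Gamma^{-1}B^*)\le\|B\|_F^2/\sigma^2$. The remaining claims follow.
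\end{proof}

The definition of $D$ involves only the past. The next lemma controls the correlation with the future as well.

\begin{lemma}\label{lem:twosided}
If $\|\eta_0-v\|^2\le\varepsilon$ and $\beta_v<\infty$, then there is $v'\in\Hs$ with
$$\|\eta_0-v'\|^2\le3\varepsilon\qquad\text{and}\qquad\sum_{\tau\in\mathbb{Z}}|\rho_{v'}(\tau)|^2\le6\beta_v+3.$$
\end{lemma}

\begin{proof}
Let $\kappa=(2\beta_v+1)/\varepsilon$, and let $o_t$ be $\eta_t$ plus independent white noise of variance $\kappa$. Let $Q$ be the variance of the best linear prediction of $\eta_0$ from $(o_t)_{t<0}$. For a finite combination $o=\sum_{\tau\ge1}\psi_\tau o_{-\tau}$, the decomposition $\eta_0=(\eta_0-v)+v$ gives
$$|\E[\eta_0\bar o]|\le\sqrt\varepsilon\,\Big\|\sum_\tau\psi_\tau\eta_{-\tau}\Big\|+\sqrt{\beta_v}\,\|\psi\|_2\le\sqrt{\varepsilon+\beta_v/\kappa}\,\sqrt{\E|o|^2}.$$
Hence $Q\le\varepsilon+\beta_v/\kappa$.

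All integrals below are with respect to $d\omega/2\pi$. The Kolmogorov--Szeg\H{o} formula~\cite{GS} states that a stationary process with spectral density $S_o$ has one-step prediction error $\exp\int\log S_o$. Applied to $(o_t)$, it gives $1+\kappa-Q=\exp\int\log(S+\kappa)$. Using $x^2/(2(1+x))\le x-\log(1+x)\le x^2/2$ for $x\ge0$, we obtain
$$\frac12\int\frac{S^2}{S+\kappa}\le\int\Big(S-\kappa\log\Big(1+\frac S\kappa\Big)\Big)=1-\kappa\log\Big(1+\frac{1-Q}{\kappa}\Big)\le Q+\frac{1}{2\kappa}.$$
Let $v'$ be the output at time $0$ of the filter $\kappa/(S+\kappa)$ applied to $\eta$. By Parseval's identity,
$$\kappa\|\eta_0-v'\|^2+\sum_{\tau\in\mathbb{Z}}|\rho_{v'}(\tau)|^2=\int\frac{\kappa S^3+\kappa^2S^2}{(S+\kappa)^2}=\kappa\int\frac{S^2}{S+\kappa}\le2\kappa\varepsilon+2\beta_v+1.$$
The right-hand side equals both $3\kappa\varepsilon$ and $6\beta_v+3$.
\end{proof}

\begin{lemma}\label{lem:psi}
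For a matrix $X$ let $\Psi(X)=\log\det(I+XX^*)$. Then
\begin{enumerate}
\item $\Psi(X)\le\sum_i\log(1+\|X_i\|^2)\le\|X\|_F^2$, where the $X_i$ are the rows of $X$;
\item $\Psi(XX')\le\Psi(X)+\Psi(X')$;
\item $\Psi(X+X')\le\Psi(\sqrt2X)+\Psi(\sqrt2X')$;
\item $\Psi(\lambda X)\le N\log\lambda^2+\Psi(X)$ if $X$ has $N$ rows and $\lambda\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 is Hadamard's inequality. For item 2, $\det(I+XX^*)=\sum_{j\ge0}\|\wedge^jX\|_F^2$, exterior powers are multiplicative, and the Frobenius norm is submultiplicative. Item 3 follows from $(X+X')(X+X')^*\preceq2XX^*+2X'X'^*$ and from $\det(I+A+B)\le\det(I+A)\det(I+B)$ for $A,B\succeq0$. Item 4 follows from $I+\lambda^2XX^*\preceq\lambda^2(I+XX^*)$.
\end{proof}

We now prove the proposition. We may assume $\beta_v<\infty$. Take $v'$ from Lemma~\ref{lem:twosided}, and put $u=\eta_0-v$ and $u'=\eta_0-v'$. Fix a pilot policy and a code of length $T$. The messages are independent of $\Y_T$ and of the channels.

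\subsubsection{Step 1: coupling the users}
Let $\Sigma=[r(s-t)]_{s,t\le T}$. By Lemma~\ref{lem:posterior}, given $\Y_T$, the process $h_n-\E_Th_n$ on $\{1,\ldots,T\}$ has independent centered Gaussian antenna components. Their covariance is $\Sigma-Q_n$, where $0\preceq Q_n\preceq\Sigma$ and $Q_n(t,t)=q_n^{\eta_0}(t)$.

Let $h_0(\cdot)$ be one further copy of a user's channel process, independent of everything else. A $\CN(0,\Sigma)$ vector has the law of the sum of independent $\CN(0,\Sigma-Q_n)$ and $\CN(0,Q_n)$ vectors. Given $\Y_T$ and $h_0$, and independently of the messages, we draw $d_n(\cdot)$ antenna by antenna from the conditional law of the second summand given that the sum equals $h_0$. Given $\Y_T$, the processes $d_n$ and $h_0-d_n$ then have independent centered Gaussian antenna components, with covariances $Q_n$ and $\Sigma-Q_n$ respectively. Hence, for each $n$,
$$h_n':=\E_Th_n+h_0-d_n$$
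has the same joint law with $\Y_T$ and the messages as $h_n$.

\subsubsection{Step 2: splitting the channel}
By Lemma~\ref{lem:posterior}, $\sqrt{q_n^{\eta_0}(t)}\le\sqrt{q_n^{v'}(t)}+\sqrt{3\varepsilon}$. We divide $d_n(t)$ in the ratio of the two terms on the right. This writes the matrix with rows $d_n(t)$ as $d'(t)+d''(t)$. Given $\Y_T$, row $n$ of $d'(t)$ has i.i.d.\ centered Gaussian entries of variance at most $q_n^{v'}(t)$. The same holds for $d''(t)$ with variance at most $3\varepsilon$. Define
\begin{align*}
A_t&=\E_tH^v(t),\\
B_t&=\E_TH^{v'}(t)-\E_tH^{v'}(t)-d'(t),\\
W_t&=\E_tH^u(t)+\E_TH^{u'}(t)-\E_tH^{u'}(t)-d''(t).
\end{align*}
Since $v+u=v'+u'=\eta_0$, the vector $h_n'(t)$ is the $n$th row of $A_t+B_t+W_t$ plus $h_0(t)$.

\subsubsection{Step 3: a single receiver}
Let $\mathcal{G}$ be generated by $\Y_T$, $h_0$ and $d_1,\ldots,d_N$. It is independent of the messages. Consider a receiver that knows $\mathcal{G}$ and observes in each slot
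$$A_tx(t),\qquad B_tx(t),\qquad W_tx(t),\qquad h_0(t)x(t),$$
with every coordinate corrupted by independent $\CN(0,1/4)$ noise. Adding coordinate $n$ of the first three observations to the fourth, it obtains $h_n'(t)x(t)$ plus white noise of variance one. It can thus run the decoder of user $n$, with the same error probability as in the original system.

The third observation can be replaced by $\omega_tx(t)\in\mathbb{C}^L$ in $\CN(0,I_L/4)$ noise, where $\omega_t$ is the largest norm of a row of $W_t$. Indeed, multiplying this observation by row $n$ of $W_t/\omega_t$ produces coordinate $n$ of $W_tx(t)$ with noise of variance at most $1/4$, and the receiver can add the missing noise. If $\omega_t=0$ it only has to generate noise.

In either version the receiver decodes all messages, with error probability at most the sum of the $N$ individual ones. Let $V_t=\E[x(t)x(t)^*|\mathcal{G}]$ and $P_t=\E\tr V_t$. The matrix $V_t$ is $\Y_t$-measurable, because $x(t)$ depends only on the messages and on $\Y_t$. Moreover $\sum_tP_t\le TP$. By Fano's inequality and the Gaussian maximum entropy bound, the sum rate of a sequence of codes with vanishing error probabilities is at most
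\begin{equation}\label{eq:fano}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\ \sum_{X}\E\,\Psi\big(2XV_t^{1/2}\big).
\end{equation}
Here $X$ runs over $h_0(t)$, $B_t$, $A_t$, and either $W_t$ or $\omega_tI_L$, according to the version. We bound these terms in turn. By items 1 and 2 of Lemma~\ref{lem:psi}, for every constant $\mu>0$,
\begin{equation}\label{eq:price}
\E\,\Psi\big(2XV_t^{1/2}\big)\le\E\,\Psi(X/\sqrt\mu)+4\mu P_t.
\end{equation}

\subsubsection{Step 4: the terms $h_0(t)$ and $B_t$}
As $h_0$ is independent of $V_t$, its term is at most $4\E\|h_0(t)V_t^{1/2}\|^2=4P_t$.

Let $\xi\in\mathbb{C}^L$ be $\Y_t$-measurable. By Lemma~\ref{lem:posterior}, coordinate $n$ of $H^{v'}(t)\xi$ has conditional variance at most $\|v'\|^2\|\xi\|^2$ given $\Y_t$. Given $\Y_T$, its conditional variance is $(\|v'\|^2-q_n^{v'}(t))\|\xi\|^2$. By the law of total variance, coordinate $n$ of $(\E_TH^{v'}(t)-\E_tH^{v'}(t))\xi$ has second moment at most $\E[q_n^{v'}(t)\|\xi\|^2]$. The same bound holds for coordinate $n$ of $d'(t)\xi$, which is centered given $\Y_T$.

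We sum over $n$ and over the columns $\xi$ of $V_t^{1/2}$, and apply \eqref{eq:explained} and Lemma~\ref{lem:twosided}. This gives
\begin{equation}\label{eq:termB}
\E\,\Psi\big(2B_tV_t^{1/2}\big)\le4\E\|B_tV_t^{1/2}\|_F^2\le8\sigma^{-2}M(6\beta_v+3)P_t.
\end{equation}

\subsubsection{Step 5: the term $A_t$}
Put $x_\tau=|\rho_v(\tau)|^2/\varepsilon$ and $\mu=16L\varepsilon/\sigma^2$. By \eqref{eq:mean},
$$A_t=\frac1\sigma\sum_{\tau=0}^{t-1}\rho_v(\tau)\,\Phi_{t-\tau}^*\,\E_tZ_{t-\tau}=A'+A'',$$
where $A'$ collects the lags in $I=\{0\le\tau<t:x_\tau>1\}$ and $A''$ collects the others.

We factor $\sqrt{2/\mu}\,A'=XX'$. Here $X$ is the block row $[\frac12\Phi_{t-\tau}^*]_{\tau\in I}$, and $X'$ is the block column with blocks $\sigma^{-1}\sqrt{8/\mu}\,\rho_v(\tau)\E_tZ_{t-\tau}$. We have $\|X\|_F^2\le M|I|/4$. By Jensen's inequality, each of the $M$ rows in block $\tau$ of $X'$ has expected squared norm at most $x_\tau/2$. Items 1 and 2 of Lemma~\ref{lem:psi} give
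$$\E\,\Psi\big(\sqrt{2/\mu}\,A'\big)\le M\sum_{\tau\in I}\Big(\frac14+\log\Big(1+\frac{x_\tau}{2}\Big)\Big)\le M\sum_{\tau\in I}\log(1+x_\tau),$$
where the last step uses $x_\tau>1$ and $\log(4/3)>1/4$.

The pilots up to slot $t$ are $\Y_t$-measurable, so $\sigma A''$ is the conditional expectation of $\sum_{\tau\notin I}\rho_v(\tau)\Phi_{t-\tau}^*Z_{t-\tau}$, where $0\le\tau<t$. The terms of this sum are orthogonal, because $Z_s$ is independent of $\Phi_1,\ldots,\Phi_s$ and of $Z_1,\ldots,Z_{s-1}$. Also $\E\|\Phi_s^*Z_s\|_F^2\le LM$. Hence
$$\E\,\Psi\big(\sqrt{2/\mu}\,A''\big)\le\frac2\mu\E\|A''\|_F^2\le\frac M8\sum_{\tau\notin I}x_\tau\le M\sum_{\tau\notin I}\log(1+x_\tau).$$
By item 3 of Lemma~\ref{lem:psi}, $\E\Psi(A_t/\sqrt\mu)\le MD_v(\varepsilon)$. With \eqref{eq:price} we obtain
\begin{equation}\label{eq:termA}
\E\,\Psi\big(2A_tV_t^{1/2}\big)\le MD_v(\varepsilon)+64\sigma^{-2}L\varepsilon P_t.
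\end{equation}
If $L\varepsilon\ge N$, we can instead apply \eqref{eq:price} with $16N/\sigma^2$ in place of $\mu$ and then use item 4. This gives
\begin{equation}\label{eq:termA2}
\E\,\Psi\big(2A_tV_t^{1/2}\big)\le MD_v(\varepsilon)+N\log(L\varepsilon/N)+64\sigma^{-2}NP_t.
\end{equation}

\subsubsection{Step 6: the term $W_t$}
Let $w_n$ be row $n$ of $W_t$, and let $\chi$ be the squared norm of a $\CN(0,I_L)$ vector. The row $w_n$ is a sum of four vectors. Three of them are, up to sign, conditional expectations of Gaussian vectors whose entries are i.i.d.\ with variance at most $3\varepsilon$. The fourth is such a Gaussian vector given $\Y_T$. By Jensen's inequality, $\E\phi(\|w_n\|^2)\le\E\phi(48\varepsilon\chi)$ for every convex non-decreasing $\phi$. In particular,
\begin{equation}\label{eq:weak}
\E\|w_n\|^2\le48\varepsilon L,\qquad\E\exp\Big(\frac{\|w_n\|^2}{96\varepsilon}\Big)\le2^L.
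\end{equation}

Let $s_0=96\varepsilon(L+\log N)$. Since $V_t$ is $L\times L$, Lemma~\ref{lem:psi} gives
$$\Psi\big(2\omega_tV_t^{1/2}\big)\le4s_0\tr V_t+L\log^+\frac{\omega_t^2}{s_0},$$
and
$$L\log^+\frac{\omega_t^2}{s_0}\le\frac{(\omega_t^2-s_0)^+}{96\varepsilon}\le\exp\Big(\frac{\omega_t^2-s_0}{96\varepsilon}\Big).$$
By \eqref{eq:weak}, the last expression has expectation at most $N2^Le^{-L-\log N}\le1$. Therefore
\begin{equation}\label{eq:termW}
\E\,\Psi\big(2\omega_tV_t^{1/2}\big)\le1+384\,\varepsilon(L+\log N)P_t.
\end{equation}
For the other version we apply \eqref{eq:price} with $\mu=48N$, followed by item 1 of Lemma~\ref{lem:psi} and \eqref{eq:weak}. This gives
\begin{equation}\label{eq:termW2}
\E\,\Psi\big(2W_tV_t^{1/2}\big)\le N\log(1+L\varepsilon/N)+192NP_t.
\end{equation}

Substituting the bounds of Step 4, \eqref{eq:termA} and \eqref{eq:termW} in \eqref{eq:fano} proves \eqref{eq:convA}. If $L\varepsilon\ge N$, then $N\log2\le N\log(1+L\varepsilon/N)$, and the bounds of Step 4, \eqref{eq:termA2} and \eqref{eq:termW2} prove \eqref{eq:convB}. \qed

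\subsection{Proof of Corollary~\ref{cor:examples}}\label{app:examples}

In this subsection $\varepsilon\to0$, and constants may depend on the spectrum. If $\|\eta_0-v\|^2\le\varepsilon$, then $|r(\tau)|^2\le2|\rho_v(\tau)|^2+2\varepsilon$. Together with the choice $v=\eta_0$, this gives
\begin{equation}\label{eq:sandwich}
\sum_{\tau\ge0}\log^+\frac{|r(\tau)|^2}{2\varepsilon}\le D(\varepsilon)\le\bar D(\varepsilon):=\sum_{\tau\ge0}\log\Big(1+\frac{|r(\tau)|^2}{\varepsilon}\Big).
\end{equation}

\subsubsection{Exponentially decaying correlation}
Let $m(\varepsilon)=\sum_{\tau\ge0}\min\{|r(\tau)|^2/\varepsilon,1\}$. We claim that $m(\varepsilon)=o(\bar D(\varepsilon))$. If $r$ has finite support, then $m$ is bounded while $\bar D\to\infty$. Otherwise $m(\varepsilon)=O(\log(1/\varepsilon))$ while $\bar D(\varepsilon)/\log(1/\varepsilon)\to\infty$.

The two sums in \eqref{eq:sandwich} differ by at most $2m(\varepsilon)$, and $\bar D(\varepsilon/2)-\bar D(\varepsilon)\le m(\varepsilon)$. Hence $D(\varepsilon/2)\sim D(\varepsilon)\sim\bar D(\varepsilon)$. Choose $\varepsilon$ with $g\varepsilon+D(\varepsilon)\le f(g)+1$. Since $f(g)\le1+\bar D(1/g)=O(\log^2g)$, we have $\varepsilon\le g^{-1+o(1)}$. It follows that
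$$f(2g)\le g\varepsilon+D(\varepsilon/2)\le(1+o(1))f(g),$$
so Theorem~\ref{th:sharp} applies. The same choice shows that $D(g^{-1+o(1)})-1\le f(g)\le1+D(1/g)$.

For independent slots $\bar D(\varepsilon)\sim\log(1/\varepsilon)$. For $r(\tau)=a^{|\tau|}$ we have $\bar D(\varepsilon)\sim\log^2(1/\varepsilon)/(4\log(1/a))$. This gives the first two rows of Table~\ref{tab:models}.

\subsubsection{Flat Doppler spectrum}
We have $|r(\tau)|\le1/(\omega_0\tau)$. Since $\sin\omega_0\ne0$, at least one of any two consecutive lags satisfies $|r(\tau)|\ge c_1/\tau$, for some $c_1>0$. Both sums in \eqref{eq:sandwich} are therefore of order $\varepsilon^{-1/2}$. Hence $f(g)=\Theta(g^{1/3})$, and Theorem~\ref{th:main} gives the third row.

\subsubsection{Clarke--Jakes fading}
Here $S(\omega)=2/\sqrt{\omega_0^2-\omega^2}$ for $|\omega|<\omega_0$, and $\bar D$ is infinite. Let $v$ be obtained from $\eta_0$ by removing the frequencies within distance $c_1\varepsilon^2$ of $\pm\omega_0$. For small $c_1$ the removed power is at most $\varepsilon$. By Parseval's identity, $\beta_v$ is at most the integral of $S^2$ over the remaining frequencies, which is $O(\log(1/\varepsilon))$. Hence $D(\varepsilon)\le\beta_v/\varepsilon=O(\varepsilon^{-1}\log(1/\varepsilon))$.

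For the lower bound we use $\mathrm{J}_0(x)=\sqrt{2/(\pi x)}\,(\cos(x-\pi/4)+O(1/x))$. Since $\sin\omega_0\neq0$, there are $c_2,c_3>0$ such that $|r(\tau)|^2\le c_2/\tau$ for $\tau\ge1$, and $\sum_{n\le\tau<2n}|r(\tau)|^2\ge c_3$ for large $n$. The covariance matrix of $(\eta_{-\tau})_{n\le\tau<2n}$ has norm at most $\sum_{|\tau|<n}|r(\tau)|\le c_4\sqrt n$. For any $u=\eta_0-v$ with $\|u\|^2\le\varepsilon$, it follows that
$$\sum_{n\le\tau<2n}|\rho_u(\tau)|^2\le c_4\varepsilon\sqrt n\le c_3/4\qquad\text{if }n\le c_5/\varepsilon^2,$$
where $c_5=(c_3/(4c_4))^2$. If also $n\ge c_2/\varepsilon$, then $|r(\tau)|\le\sqrt\varepsilon$ on this block, and so
$$|r(\tau)|\le\min\{|\rho_v(\tau)|,\sqrt\varepsilon\}+|\rho_u(\tau)|.$$
The triangle inequality in $\ell^2$ gives $\sum_{n\le\tau<2n}\min\{|\rho_v(\tau)|^2,\varepsilon\}\ge c_3/4$. The block thus contributes at least $c_3\log2/(4\varepsilon)$ to $D_v(\varepsilon)$. The number of disjoint dyadic blocks between $c_2/\varepsilon$ and $c_5/\varepsilon^2$ is of order $\log(1/\varepsilon)$. Hence $D(\varepsilon)=\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ and $f(g)=\Theta(\sqrt{g\log g})$. Theorem~\ref{th:main} gives the last row. \qed

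\begin{thebibliography}{99}
\bibitem{Marzetta} T.~L. Marzetta, ``Noncooperative cellular wireless with unlimited numbers of base station antennas,'' \emph{IEEE Trans. Wireless Commun.}, vol.~9, no.~11, 2010.
\bibitem{LADP} M.~Larra\~naga, M.~Assaad, A.~Destounis, and G.~S. Paschos, ``Asymptotically optimal pilot allocation over Markovian fading channels,'' arXiv:1608.08413, 2016.
\bibitem{GMS} S.~Guha, K.~Munagala, and P.~Shi, ``Approximation algorithms for restless bandit problems,'' arXiv:0711.3861, 2007.
\bibitem{Liu} K.~Liu, ``Relaxed indexability and index policy for partially observable restless bandits,'' arXiv:2107.11939, 2021.
\bibitem{ZHW} X.~Zhang, Y.~Hong, and W.~Wang, ``Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs,'' arXiv:2502.06072, 2025.
\bibitem{Hajri} S.~E. Hajri, M.~Larra\~naga, and M.~Assaad, ``Heterogeneous Doppler spread-based CSI estimation planning for TDD massive MIMO,'' arXiv:1803.06262, 2018.
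\bibitem{Truong} K.~T. Truong and R.~W. Heath Jr., ``Effects of channel aging in massive MIMO systems,'' arXiv:1305.6151, 2013.
\bibitem{Kong} C.~Kong, C.~Zhong, A.~K. Papazafeiropoulos, M.~Matthaiou, and Z.~Zhang, ``Sum-rate and power scaling of massive MIMO systems with channel aging,'' arXiv:1510.06827, 2015.
\bibitem{Caire} G.~Caire, N.~Jindal, M.~Kobayashi, and N.~Ravindran, ``Multiuser MIMO achievable rates with downlink training and channel state feedback,'' arXiv:0711.2642, 2007.
\bibitem{BHS} E.~Bj\"ornson, J.~Hoydis, and L.~Sanguinetti, ``Massive MIMO has unlimited capacity,'' arXiv:1705.00538, 2017.
\bibitem{Nam} J.~Nam, G.~Caire, M.~Debbah, and H.~V. Poor, ``Capacity scaling of massive MIMO in strong spatial correlation regimes,'' arXiv:1812.08898, 2018.
\bibitem{MAT} M.~A. Maddah-Ali and D.~Tse, ``Completely stale transmitter channel state information is still very useful,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~7, 2012.
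\bibitem{DJ} A.~G. Davoodi and S.~A. Jafar, ``Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~10, 2016.
\bibitem{Sato} H.~Sato, ``An outer bound to the capacity region of broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, 1978.
\bibitem{JG} S.~A. Jafar and A.~J. Goldsmith, ``Isotropic fading vector broadcast channels: The scalar upper bound and loss in degrees of freedom,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~3, 2005.
\bibitem{Fundamentals} T.~L. Marzetta, E.~G. Larsson, H.~Yang, and H.~Q. Ngo, \emph{Fundamentals of Massive MIMO}. Cambridge University Press, 2016.
\bibitem{Medard} M.~M\'edard, ``The effect upon channel capacity in wireless communications of perfect and imperfect knowledge of the channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~3, 2000.
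\bibitem{LS} A.~Lapidoth and S.~Shamai, ``Fading channels: How perfect need `perfect side information' be?'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~5, 2002.
\bibitem{Russo} L.~Russo, ``On the critical percolation probabilities,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~56, 1981.
\bibitem{Clarke} R.~H. Clarke, ``A statistical theory of mobile-radio reception,'' \emph{Bell Syst. Tech. J.}, vol.~47, no.~6, 1968.
\bibitem{GS} U.~Grenander and G.~Szeg\H{o}, \emph{Toeplitz Forms and Their Applications}. University of California Press, 1958.
\end{thebibliography}

\end{document}
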